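\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ex}{\mathrm e}
\newcommand{\ve}{\varepsilon}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Had}{\mathsf H}
\newcommand{\ind}{\mathbb I}
\newcommand{\Lu}{\Lambda^{\mathrm u}}

\title[Integer replicas do not determine the free energy]{Integer replicas do not determine the free energy of homogeneous Gaussian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct two sequences of Gaussian Hamiltonians, each with a transitive group of symmetries, that the replica method cannot tell apart. For every fixed integer number of replicas and every overlap matrix, their replica entropies coincide at leading exponential order. Their quenched free energy densities, however, differ at every positive temperature. Hence no rule of continuation in the number of replicas, with or without replica symmetry breaking, recovers the free energy of all such systems from these entropies. The examples are Generalized Random Energy Models built on random codes, one of which has a level that integer replicas do not detect.
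\end{abstract}

\maketitle

\section{Introduction}

The replica method is the main tool used by physicists to compute the free energy of disordered systems \cite{EA,SK,MPV}. For a Gaussian Hamiltonian it has two steps. The first is rigorous: for each integer $k$ one computes the exponential growth rate of the number of $k$-tuples of configurations with a given matrix of overlaps. In the second step a prescription, such as Parisi's, turns these functions into a value at $k=0$.

The predictions of the method have been confirmed in many cases. The interpolation method \cite{GT,G} led to the proof of the Parisi formula \cite{T}, and the free energy of mean field vector spin glasses is now known without any convexity assumption \cite{BCHIM}. These proofs verify the answer by other means. They leave open whether some general theorem stands behind the second step.

This question has a geometric form that does not depend on the prescription. Boccagna and Gabrielli \cite{BG} stressed that the quenched free energy depends on a Gaussian Hamiltonian only through its $L^2$ metric. When the variance is constant, the first step of the replica method counts the $k$-tuples of this metric space with given mutual distances. The exact counts, for all $k$, determine the space, by Gromov's reconstruction theorem \cite{Gr}. The method keeps only their exponential rates. Do the rates determine the free energy?

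The natural class in which to ask is that of \emph{homogeneous} systems, whose symmetries act transitively on the configurations. In this class the moments cannot be dominated by an exceptional part of the configuration space. It contains the Sherrington-Kirkpatrick, $p$-spin and Edwards-Anderson models with Gaussian couplings and no field, as well as the Random Energy Model (REM) and its hierarchical generalization (GREM) \cite{D1,D2}. Transitivity is also the source of the concentration and convexity properties used in \cite{BCHIM}. Moreover, by the Dudley-Fernique theorem \cite{F}, the counts of pairs in a homogeneous system already determine the expected maximum of the Hamiltonian up to a universal factor.

We show that the answer is negative. We construct two sequences of homogeneous systems with the same rates for every fixed $k$ and every overlap matrix, ultrametric or not. The first has the free energy of the REM. The second has a strictly smaller pressure at the critical temperature of the REM and below it, and a strictly smaller maximum (Theorem \ref{main}). The mutual informations of the associated inference problems also differ. By taking products we obtain two sequences whose free energies differ at every positive temperature (Theorem \ref{every}).

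Earlier criticisms of the method concern the continuation for a given model. Van Hemmen and Palmer \cite{vHP} located the failure of the replica symmetric solution in the passage from integer to real $k$. Verbaarschot and Zirnbauer \cite{VZ} discussed its failure for random matrices, and Tanaka \cite{Ta} studied the associated moment problem. Such difficulties leave room for a better prescription, as Parisi's solution shows. Our examples leave none, because any expression for the replica entropies of one sequence is also an expression for those of the other.

The result has a limited scope in three respects. The examples are built for the purpose, and they say nothing against the method for the classical models. The counts agree at leading exponential order for each fixed $k$, and we claim nothing about finite size corrections. The gap between the free energies is of the order of the volume, but the constant we obtain is very small.

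The second system has one more hierarchical level than the first. This level consists of parity constraints given by a Hadamard matrix. Typical disorder feels a positive fraction of these constraints. Replicas feel them only when they are so strongly correlated that merging some of them is more favorable. To prove this for all $k$ at once we adapt an idea from communication complexity: a Hadamard matrix extracts almost uniform signs from two independent sources all of whose marginals are spread out \cite{CG,GLMWZ}. Transitivity is obtained by fixing an empirical measure, a device also used in \cite{L,BCHIM}.

\smallskip

The paper is organized as follows.

In Section 2 we define the replica data, explain how to make a system homogeneous, and state the results.

In Section 3 we construct the examples. We start from the critical REM, which is the building block, and then discuss the GREM with a hidden level.

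Three elementary lemmas are proved in the Appendix.

\section{The replica method}

\subsection{Replicas and metrics}

A \emph{system} is a centered Gaussian vector $(X_\omega)_{\omega\in\Omega}$, indexed by a finite set, whose components all have the same variance $v$. We denote its covariance by $C$. Since
\[
d^2(\omega,\omega')\coloneqq\E\big[(X_\omega-X_{\omega'})^2\big]=2v-2C(\omega,\omega'),
\]
prescribing the distance $d$ is the same as prescribing the \emph{overlap} $C/v$. The partition function and the quenched pressure are
\[
Z(\beta)\coloneqq\sum_{\omega\in\Omega}\ex^{\beta X_\omega},\qquad F(\beta)\coloneqq\E\log Z(\beta).
\]
The physical free energy is $-F(\beta)/\beta$. The variance plays the role of the volume.

We write $[k]=\{1,\dots,k\}$. For real symmetric $k\times k$ matrices we set $\langle J,Q\rangle=\sum_{a,b}J_{ab}Q_{ab}$, $|J|_1=\sum_{a,b}|J_{ab}|$ and $|Q|_\infty=\max_{a,b}|Q_{ab}|$. For $\underline\omega\in\Omega^k$ let $C(\underline\omega)$ be the matrix $(C(\omega_a,\omega_b))_{a,b\le k}$. Define
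\begin{align}
\Lambda(J)&\coloneqq\log\sum_{\underline\omega\in\Omega^k}\ex^{\langle J,C(\underline\omega)\rangle},\label{Lambda}\\
\mathcal N(Q,\eta)&\coloneqq\#\big\{\underline\omega\in\Omega^k:\ |C(\underline\omega)/v-Q|_\infty\le\eta\big\}.
\end{align}
The choice $J_{ab}=\beta_a\beta_b/2$ gives $\ex^{\Lambda(J)}=\E[Z(\beta_1)\cdots Z(\beta_k)]$. A general $J$ describes replicas with arbitrary attractive or repulsive couplings.

Consider a sequence of systems with variances $v_n\to\infty$. We say that it \emph{has replica data} $\lambda$ if, for every $k\geq1$ and all real symmetric $k\times k$ matrices $J$ and $Q$,
\begin{equation}\label{data1}
\lim_{n\to\infty}\frac{\Lambda_n(J)}{v_n}=\lambda(J)\in\mathbb R
\end{equation}
and
\begin{equation}\label{data2}
\lim_{\eta\downarrow0}\liminf_{n\to\infty}\frac{\log\mathcal N_n(Q,\eta)}{v_n}
=\lim_{\eta\downarrow0}\limsup_{n\to\infty}\frac{\log\mathcal N_n(Q,\eta)}{v_n}=s(Q),
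\end{equation}
where $s(Q)\coloneqq\inf_J\{\lambda(J)-\langle J,Q\rangle\}\in[-\infty,\infty)$. The function $s$ is the replica entropy. The action to which the replica method applies its prescription is $s(Q)+\frac{\beta^2}{2}\sum_{a,b}Q_{ab}$.

We also use the \emph{planted} model. Write $X_\omega=(a_\omega,G)$, with $G$ a standard Gaussian vector. Choose $\omega^*$ uniformly in $\Omega$ and replace $G$ by $G+a_{\omega^*}$. The law of the shifted vector has density $L\coloneqq Z(1)/\E Z(1)$ with respect to that of $G$, and we set
\[
\mathcal D\coloneqq\E[L\log L]\ge0.
\]
Let $\mathcal I$ be the mutual information between $\omega^*$ and $G+a_{\omega^*}$. By Lemma \ref{transport},
\begin{equation}\label{FD}
\mathcal I=\frac v2-\mathcal D,\qquad 0\le\log|\Omega|+\frac v2-F(1)\le\sqrt{2v\mathcal D}.
\end{equation}

\subsection{Homogeneous systems}

A system is \emph{homogeneous} if the permutations of $\Omega$ that preserve $C$ act transitively.

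The \emph{product} of systems is the sum of independent Hamiltonians on the product set. The quantities $v$, $F$ and $\Lambda$ are additive under products, and a product of homogeneous systems is homogeneous. If $\ell$ is a multiple of $|\Omega|$, the \emph{balanced part} of the power $\Omega^\ell$ is its restriction to the words in which all the elements of $\Omega$ appear equally often. The balanced part is always homogeneous, since the permutations of the $\ell$ positions preserve the covariance and act transitively on balanced words.

Let $\Pi_k$ be the set of probability measures on $\Omega^k$ whose $k$ marginals are uniform. For a probability measure $\nu$ on $\Omega^k$, let $\Ent(\nu)$ be its Shannon entropy and $C(\nu)$ the mean of $C(\underline\omega)$. Define
\begin{equation}
\Lu(J)\coloneqq\max_{\nu\in\Pi_k}\big\{\Ent(\nu)+\langle J,C(\nu)\rangle\big\}.
\end{equation}
The Gibbs variational principle gives $\Lu\le\Lambda$. For a homogeneous system $\Lu=\Lambda$, because the Gibbs measure associated with \eqref{Lambda} has uniform marginals. Both functions are $v$-Lipschitz for the norm $|\cdot|_1$.

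\begin{lemma}\label{homog}
Consider systems on sets $\Omega_n$ with $v_n\to\infty$ and $\log|\Omega_n|=O(v_n)$. Suppose that $\Lambda_n(J)/v_n$ and $\Lu_n(J)/v_n$ converge to the same limit $\lambda(J)$ for all $k$ and $J$. Let $\ell_n$ be a multiple of $|\Omega_n|$, large enough in terms of $n$, $|\Omega_n|$ and $v_n$. Then both $\Omega_n^{\ell_n}$ and its balanced part $\Sigma_n$ have replica data $\lambda$. Moreover
\begin{equation}\label{transfer}
0\le\ell_n\log|\Omega_n|-\log|\Sigma_n|\le\ell_n,\qquad
F_{\Sigma_n}\le\ell_nF_{\Omega_n},\qquad
\mathcal D_{\Sigma_n}\le\ell_n(\mathcal D_{\Omega_n}+1).
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $n$. By Lemma \ref{types} we can take $\ell$ so large that the following holds for all $k\le n$ and $\nu\in\Pi_k$:
\begin{equation}\label{many}
\#\big\{\underline\sigma\in\Sigma^k:\ |C(\underline\sigma)-\ell\,C(\nu)|_\infty\le\ell\big\}\ge\ex^{\ell(\Ent(\nu)-1)}.
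\end{equation}
Hence
\[
\ell\big(\Lu_\Omega(J)-1-|J|_1\big)\le\Lambda_\Sigma(J)\le\Lambda_{\Omega^\ell}(J)=\ell\Lambda_\Omega(J).
\]
Since the new variance is $\ell v$, this proves \eqref{data1}. The upper bound in \eqref{data2} follows from the inequality
$\log\mathcal N(Q,\eta)\le\Lambda(J)-\ell v\big(\langle J,Q\rangle-\eta|J|_1\big)$,
which holds for both new systems and all $J$.

For the lower bound suppose that $s(Q)>-\infty$ and fix $t>0$. The entropy is concave and $\Pi_k$ is compact and convex, so the minimax theorem gives
\[
\max_{\nu\in\Pi_k}\Big\{\frac{\Ent(\nu)}v-t\Big|\frac{C(\nu)}v-Q\Big|_\infty\Big\}
=\min_{|J|_1\le t}\Big\{\frac{\Lu_\Omega(J)}v-\langle J,Q\rangle\Big\}\ge s(Q)-o(1).
\]
Here we used that $\Lu_\Omega/v$ converges locally uniformly, by the Lipschitz bound. A maximizer $\nu$ satisfies $\Ent(\nu)/v\ge s(Q)-o(1)$. Since $\Ent(\nu)/v$ is bounded, it also satisfies $|C(\nu)/v-Q|_\infty\le\eta/2$ for large $n$, provided that $t$ was chosen large enough. Now \eqref{many} gives the lower bound in \eqref{data2}.

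The first statement in \eqref{transfer} is \eqref{many} with $k=1$, and the second follows from $\Sigma\subset\Omega^\ell$. For the third, let $L_1,\dots,L_\ell$ be the normalized partition functions of the factors. Then $L_\Sigma\le\ex^\ell L_1\cdots L_\ell$. Each letter of a uniform balanced word is uniform in $\Omega$, so in the planted model of $\Sigma$ each $\log L_i$ has mean $\mathcal D_\Omega$. Taking the planted mean of $\log L_\Sigma$ we obtain the claim.
\end{proof}

\subsection{The replica data do not determine the free energy}

We can now state our results.

\begin{theorem}\label{main}
There exist $\delta_*>0$, finite sets $\Sigma_n$, and two sequences $X^0_n$, $X^1_n$ of homogeneous systems on $\Sigma_n$, with the same variance $N_n\to\infty$ and with $\log|\Sigma_n|=N_n/2+o(N_n)$, such that the following holds.
\begin{enumerate}[(i)]
\item The two sequences have replica data, and these data are the same.
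\item The first sequence has the pressure of the REM:
\[
\lim_{n\to\infty}\frac{F^0_n(\beta)}{N_n}=
\begin{cases}(1+\beta^2)/2,&0\le\beta\le1,\\ \beta,&\beta\ge1,\end{cases}
\qquad\quad
\lim_{n\to\infty}\frac{\E\max X^0_n}{N_n}=1.
\]
\item For the second sequence and every $\beta\ge1$,
\[
\limsup_{n\to\infty}\frac{F^1_n(\beta)}{N_n}\le(1-\delta_*)\beta,\qquad\quad
\limsup_{n\to\infty}\frac{\E\max X^1_n}{N_n}\le1-\delta_*.
\]
\item In the planted models, $\mathcal I^0_n/N_n\to1/2$ and $\limsup_n\mathcal I^1_n/N_n\le(1-\delta_*^2)/2$.
\end{enumerate}
\end{theorem}

The proof is in Section 3. We first deduce that a restriction to high temperature does not remove the obstruction. We use infinitely many factors with summable weights, in analogy with the GREM with infinitely many levels of \cite{BG}.

\begin{theorem}\label{every}
There exist two sequences of homogeneous systems, with the same variances $N_n\to\infty$ and the same sets of $\ex^{O(N_n)}$ configurations, which have the same replica data and satisfy
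\[
\liminf_{n\to\infty}\frac{F^0_n(\beta)-F^1_n(\beta)}{N_n}>0\qquad\text{for every }\beta>0.
\]
\end{theorem}

\begin{proof}
Start from the systems of Theorem \ref{main}, with replica data $\lambda$. For $\theta\in\{0,1\}$ take the product, over $j\ge1$, of $\lfloor n2^{-j}\rfloor$ independent copies of $jX^\theta_n$. This is a finite homogeneous system, with variance $v_n\sim6nN_n$. By dominated convergence, for both values of $\theta$,
\[
\frac{\Lu(J)}{v_n}=\frac{\Lambda(J)}{v_n}\longrightarrow\frac16\sum_{j\ge1}2^{-j}\lambda(j^2J).
\]
Jensen's inequality gives $0\le F^\theta_n(\beta)\le\log|\Sigma_n|+\beta^2N_n/2$. In particular, by (ii), we have $F^1_n(\beta)\le F^0_n(\beta)+o(N_n)$ for $\beta\le1$. By (ii), (iii) and Fatou's lemma, the difference between the pressures of the two products, divided by $v_n$, has lower limit at least
\[
\frac16\sum_{j\ge1/\beta}2^{-j}j\beta\delta_*>0.
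\]
Finally we pass to high powers. This does not change the normalized pressures, and by Lemma \ref{homog} it ensures \eqref{data2}.
\end{proof}

\section{The examples}

Throughout this section we fix
\begin{equation}\label{constants}
q\coloneqq4^{14},\qquad\kappa\coloneqq q^{1/4}=128,\qquad\ve\coloneqq\frac{\kappa}{\sqrt q}=\frac1{128},\qquad\delta\coloneqq\frac1{100}.
\end{equation}
We will use that $\kappa>\ex$, $1+\ve<\ex^\delta$ and $2\delta<(\log2)/25$. We also fix the $q\times q$ matrix
\[
\Had\coloneqq\begin{pmatrix}-1&1&1&1\\1&-1&1&1\\-1&-1&1&-1\\-1&-1&-1&1\end{pmatrix}^{\otimes14}.
\]
Its entries are $\pm1$, their sum is zero, and $\Had\Had^T$ is $q$ times the identity.

\subsection{The critical Random Energy Model}

Let $g$ be a standard Gaussian variable and define $z>0$ by $\P(g>z)=1/5$. Given an integer $M\geq2$, define $\alpha>0$ by
\begin{equation}\label{critical}
\log M=\frac{\alpha^2}2+z\alpha.
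\end{equation}
Let $(g_{x,u})_{x\in[q],u\in[M]}$ be independent standard Gaussian variables, and set
\[
W_x\coloneqq\frac1M\sum_{u=1}^M\ex^{\alpha g_{x,u}-\alpha^2/2},\qquad\overline W\coloneqq\frac1q\sum_{x=1}^qW_x.
\]
Each $W_x$ is the normalized partition function of a REM in its critical window. Let $W'$ be an independent copy of $W$, let $\xi$ be an independent uniform sign, and set
\begin{equation}\label{U}
U\coloneqq\frac1{q^2}\sum_{x,y=1}^qW_xW'_y\,(1+\xi\Had_{xy}).
\end{equation}
The variables $W_x$, $\overline W$ and $U$ are positive and have mean one. We define
\[
h_0\coloneqq\E[\overline W\log\overline W],\qquad h_1\coloneqq\E[U\log U],\qquad h_2\coloneqq\E[W_1\log W_1].
\]
The next lemma uses the planted critical REM as an erasure channel. The law of large numbers in its proof is well known, see \cite{BKL}.

\begin{lemma}\label{erasure}
If $M$ is large enough, then $h_2-h_0\le\log\kappa$ and $h_1-2h_0>2\delta$.
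\end{lemma}

\begin{proof}
We first show that $W_x\to4/5$ in probability as $M\to\infty$. By a Gaussian shift and \eqref{critical},
\[
M\,\P(g>\alpha+z)=\E\big[\ex^{-\alpha(g-z)}\ind(g>z)\big]\to0.
\]
So we may keep in $W_x$ only the terms with $g_{x,u}\le\alpha+z$. By the same shift, the truncated sum has mean $\P(g\le z)=4/5$ and variance at most $\E[\ex^{\alpha(g-z)}\ind(g\le z)]\to0$.

Consider now the following channel. Given an input $x^*\in[q]$, choose $u^*\in[M]$ uniformly, add $\alpha$ to $g_{x^*,u^*}$, and output the whole array. The output has density $W_{x^*}$. For a uniform input, the mutual information between input and output is therefore $h_2-h_0$, and the posterior law of the input is proportional to $(W_x)_x$.

The shifted term of $W_{x^*}$ equals $\ex^{\alpha(g-z)}$, with $g$ standard Gaussian. It tends to infinity if $g>z$ and to zero if $g<z$. The sum of the unshifted terms of each $W_x$ tends to $4/5$. So the posterior converges in law to a point mass with probability $1/5$, and to the uniform measure with probability $4/5$. It follows that $h_2-h_0\to\frac15\log q<\log\kappa$.

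Next, send independent uniform inputs $x^*,y^*$ through two independent copies of the channel, and put $\xi=\Had_{x^*y^*}$. This is a uniform sign. The pair of outputs has density $\overline W\,\overline{W'}$, and its conditional density given $\xi$ is $U$. Hence $h_1-2h_0$ is the mutual information between $\xi$ and the outputs. In the limit both posteriors are point masses with probability $1/25$, and then the posterior entropy of $\xi$ vanishes. This entropy never exceeds $\log2$. We obtain $\liminf_M(h_1-2h_0)\ge(\log2)/25>2\delta$.
\end{proof}

From now on $M$ and $\alpha$ are fixed so that Lemma \ref{erasure} holds. None of the constants chosen so far depends on the size of the system or on the number of replicas.

\subsection{A Generalized Random Energy Model with a hidden level}

\subsubsection{Cells and labels}

Let
\[
K_1\coloneqq\lceil\ex^{\delta n}\rceil,\qquad K_2\coloneqq\lceil\kappa^{2n}\ex^{-\delta n}\rceil.
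\]
The elements $w$ of $[K_1]\times[K_2]$ are called \emph{messages}. The first coordinate of $w$ is its \emph{cell} $c(w)$. A \emph{code} assigns to every message $n$ labels $(x_i(w),y_i(w))\in[q]^2$, $i\in[n]$.

For $\theta\in\{0,1\}$ we draw a code as follows. We first draw independent uniform signs $\xi_i(c)$, for $i\in[n]$ and $c\in[K_1]$. Given the signs, all the labels are independent, with
\begin{equation}\label{code}
\P\big(x_i(w)=x,\ y_i(w)=y\,\big|\,\xi\big)=\frac{1+\theta\,\xi_i(c(w))\,\Had_{xy}}{q^2}.
\end{equation}
For $\theta=0$ the labels are independent and uniform. For $\theta=1$ the messages of a cell share the $n$ signs $\Had_{x_i(w)y_i(w)}$. In both cases the labels of messages in distinct cells are independent and uniform.

Given a code, we define a system on $\Theta_n\coloneqq[K_1]\times[K_2]\times[M]^n\times[M]^n$ by
\begin{equation}\label{Y}
Y(w,u,u')\coloneqq\alpha\sum_{i=1}^n\big(g_{i,x_i(w),u_i}+g'_{i,y_i(w),u'_i}\big),
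\end{equation}
where the $g$'s and $g'$'s are independent standard Gaussian variables. Its variance is $2\alpha^2n$. The quantities $\Lambda$, $\Lu$, $F$ and $\mathcal D$ are always computed for a fixed code, so that for now they are random variables.

\subsubsection{Replicating the system}

Fix $k$ and a real symmetric $k\times k$ matrix $J$. For $x\in[q]^k$ let
\[
f(x)\coloneqq\sum_{u\in[M]^k}\exp\Big(\alpha^2\sum_{a,b}J_{ab}\,\ind(x_a=x_b,\ u_a=u_b)\Big).
\]
Summing over the variables $u$ and $u'$ in \eqref{Lambda} we get
\begin{equation}\label{replicated}
\ex^{\Lambda_{\Theta_n}(J)}=\sum_{\underline w}\prod_{i=1}^nf\big(x_i(\underline w)\big)f\big(y_i(\underline w)\big),
\end{equation}
where $\underline w$ ranges over the $k$-tuples of messages and $x_i(\underline w)=(x_i(w_a))_{a\le k}$. The function $f$ is positive, and it is invariant when the same permutation of $[q]$ is applied to all its arguments.

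We identify a partition $\pi$ of $[k]$ with its set of classes. Let $f_\pi:[q]^\pi\to(0,\infty)$ be the restriction of $f$ to the vectors that are constant on the classes, and let $\overline f_\pi$ be its uniform average. Define
\begin{equation}\label{Gamma}
\Gamma\coloneqq\max_\pi\kappa^{|\pi|}\,\overline f_\pi,\qquad\lambda_0(J)\coloneqq2\log\Gamma.
\end{equation}
The following is the key estimate. Maximality in \eqref{Gamma} bounds all the marginals of $f_\pi$, and the orthogonality of $\Had$ then gives a factor $\ve$ for each sign, however large $k$ is.

\begin{lemma}\label{key}
Let $\pi$ be a partition with $r$ classes and put $p\coloneqq\kappa^rf_\pi/\Gamma$. Let $x,y$ be independent and uniform in $[q]^\pi$.
\begin{enumerate}[(a)]
\item For every $I\subset\pi$ we have $\E[p(x)\,|\,x_I]\le\kappa^{(|I|-1)_+}$. The inequality is strict if $x_I$ has two distinct entries.
\item For $S\subset\pi$ let $\chi_S\coloneqq\prod_{a\in S}\Had_{x_ay_a}$. If $I,S\subset\pi$ are disjoint, then
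\[
\big|\E[p(x)p(y)\chi_S\,|\,x_I,y_I]\big|\le\kappa^{2(|I|-1)_+}\,\ve^{|S|}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $I=\emptyset$ this is the definition of $\Gamma$. Otherwise fix a value of $x_I$ with exactly $t\ge1$ distinct entries. Merge the classes in $I$ that carry equal entries. We obtain a partition $\pi'$ with $r-|I|+t$ classes. In the average $\overline f_{\pi'}$ keep only the vectors whose entries on these $t$ merged classes are distinct. By the invariance of $f$,
\[
\overline f_{\pi'}\ge\E[f_\pi(x)\,|\,x_I]\prod_{j=0}^{t-1}\Big(1-\frac jq\Big).
\]
Since $t\le q$, the product is at least $t!/t^t\ge\ex^{1-t}$. Using $\overline f_{\pi'}\le\Gamma\kappa^{-(r-|I|+t)}$ we find
\[
\E[p(x)\,|\,x_I]\le\kappa^{|I|-1}(\ex/\kappa)^{t-1},
\]
and (a) follows because $\kappa>\ex$.

(b) Fix $x_I$ and $y_I$, and put $\phi(x_S)\coloneqq\E[p(x)\,|\,x_I,x_S]$ and $\psi(y_S)\coloneqq\E[p(y)\,|\,y_I,y_S]$. By (a), these nonnegative functions are bounded by $\kappa^{(|I|-1)_++|S|}$ and have mean at most $\kappa^{(|I|-1)_+}$. Their squared $L^2$ norms for the uniform probability measure on $[q]^S$ are therefore at most $\kappa^{2(|I|-1)_++|S|}$. The matrix $\Had^{\otimes S}$ has operator norm $q^{|S|/2}$, so
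\[
\big|\E[\phi(x_S)\psi(y_S)\chi_S]\big|\le q^{-|S|/2}\|\phi\|_2\|\psi\|_2\le\kappa^{2(|I|-1)_+}\Big(\frac\kappa{\sqrt q}\Big)^{|S|}.\qedhere
\]
\end{proof}

\begin{lemma}\label{same}
For both values of $\theta$, and for all $k$ and $J$, the variables $\Lambda_{\Theta_n}(J)/n$ and $\Lu_{\Theta_n}(J)/n$ converge in probability to $\lambda_0(J)$.
\end{lemma}

\begin{proof}
Since $\Lu\le\Lambda$, it is enough to bound $\Lambda$ from above and $\Lu$ from below.

\emph{Upper bound.} We average \eqref{replicated} over the code. Consider a tuple $\underline w$ with $r$ distinct messages lying in $t$ distinct cells, and let $\pi$ be the partition of $[k]$ into equal messages. By \eqref{code}, for each $i$ the joint law of the $r$ labels has density
\[
\sum_S\theta^{|S|}\chi_S
\]
with respect to the uniform measure, with the convention $0^0=1$. The sum is over the sets $S\subset\pi$ that contain an even number of messages from each cell. Mark one message in each cell. Such a set $S$ is determined by its unmarked elements, so $\sum_S\ve^{|S|}\le(1+\ve)^{r-t}$. By Lemma \ref{key}(b) with $I=\emptyset$,
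\[
\E\big[f(x_i(\underline w))f(y_i(\underline w))\big]\le\Gamma^2\kappa^{-2r}(1+\ve)^{r-t}.
\]
The number of tuples with given partitions into messages and cells is at most
\[
K_1^tK_2^r\le4^k\kappa^{2nr}\ex^{-\delta n(r-t)}.
\]
Different indices $i$ are independent, and $1+\ve<\ex^\delta$. Hence $\E\,\ex^{\Lambda_{\Theta_n}(J)}\le C_k\Gamma^{2n}$, with $C_k$ depending only on $k$. Markov's inequality gives the upper bound.

\emph{Lower bound.} Let $\pi$ be a maximizer in \eqref{Gamma}, with $r$ classes. Then the function $p$ of Lemma \ref{key} is $f_\pi/\overline f_\pi$ and has mean one. Let $\mathcal T$ be the set of families $\underline w=(w_a)_{a\in\pi}$ of messages in distinct cells. For $\underline w\in\mathcal T$ put
\[
P(\underline w)\coloneqq\prod_{i=1}^np\big(x_i(\underline w)\big)p\big(y_i(\underline w)\big),
\]
so that $\E P(\underline w)=1$. For $a\in\pi$ and a message $w$, let $A_a(w)$ be the average of $P(\underline w)$ over the $\underline w\in\mathcal T$ with $w_a=w$. Its law does not depend on $w$. We claim that
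\begin{equation}\label{second}
\E\big[A_a(w)^2\big]\le1+o(1).
\end{equation}

Take $\underline w,\underline w'\in\mathcal T$ with $w_a=w'_a=w$. Let $I\ni a$ be the set of positions of $\underline w$ whose message occurs in $\underline w'$. Let $I'$ be the set of the other positions of $\underline w$ whose cell occurs in $\underline w'$. The proportion of pairs with given $I$ and $I'$ is
\begin{equation}\label{proportion}
O\big(\kappa^{-2n(|I|-1)}\ex^{-\delta n|I'|}\big).
\end{equation}
We have $\E[P(\underline w)P(\underline w')]=\zeta^n$, where $\zeta$ depends only on which messages and cells of the two families coincide. There are finitely many such patterns.

To bound $\zeta$, fix $i$ and condition on the labels of $\underline w'$ and on the signs of its cells. The labels of $\underline w$ in $I$ are then known. The others are independent, with law \eqref{code} in $I'$ and with uniform law elsewhere. Expanding the product of the densities over $I'$ and using Lemma \ref{key}(b), we see that the conditional mean of $p(x_i(\underline w))p(y_i(\underline w))$ is at most $\kappa^{2(|I|-1)}\sum_{S\subset I'}\ve^{|S|}$. The factor associated with $\underline w'$ has mean one, so
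\begin{equation}\label{zeta}
\zeta\le\kappa^{2(|I|-1)}(1+\ve)^{|I'|}.
\end{equation}

By \eqref{proportion} and \eqref{zeta}, the pairs with $I'\ne\emptyset$ contribute $o(1)$ to the second moment. If $I'=\emptyset$ and $|I|\ge2$, then \eqref{zeta} is strict, by the last assertion of Lemma \ref{key}(a) and the positivity of $p$. These pairs also contribute $o(1)$. For the remaining pairs $\zeta\le1$. This proves \eqref{second}.

It follows that $\E|A_a(w)-1|\to0$. Therefore the average $A$ of $P$ over $\mathcal T$ tends to one in probability. Moreover, each marginal of the probability measure on $\mathcal T$ proportional to $P$ is at total variation distance $o(1)$ from the uniform measure, in probability.

Now restrict the sum \eqref{Lambda} for $\Theta_n$ to the tuples whose messages are constant on the classes of $\pi$ and form an element of $\mathcal T$. Let $\nu$ be the corresponding Gibbs measure on $\Theta_n^k$. Then, in probability,
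\[
\Ent(\nu)+\langle J,C(\nu)\rangle=\log\big(|\mathcal T|\,(\overline f_\pi)^{2n}A\big)=2n\log\Gamma+o(n).
\]
Under $\nu$ the law of the messages is proportional to $P$. Given the messages, the variables $(u,u')$ of each single replica are uniform. Indeed $\nu$ is invariant when, in any one of the $2n$ coordinates, the same permutation of $[M]$ is applied to all the replicas. So the marginals of $\nu$ are at distance $o(1)$ from the uniform measure on $\Theta_n$. Lemma \ref{repair} gives $\Lu_{\Theta_n}(J)\ge2n\log\Gamma-o(n)$ in probability.
\end{proof}

\subsubsection{Adding the outer levels}

We add one level above the code and one below it. Set
\[
R_0\coloneqq2h_0+\delta,\qquad R\coloneqq R_0+2\log\kappa+2\log M,\qquad V\coloneqq2R-2\alpha^2,
\]
and $K_0\coloneqq\lceil\ex^{R_0n}\rceil$. We have $h_0\ge0$, and so $V>0$ by \eqref{critical}. On $\Omega_n\coloneqq[K_0]\times\Theta_n\times[n]$ define
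\begin{equation}\label{X}
X_\omega\coloneqq Y^{(j)}(\vartheta)+\sqrt{Vn}\;\tilde g_\omega,\qquad\omega=(j,\vartheta,e).
\end{equation}
Here the $Y^{(j)}$ are independent copies of \eqref{Y} with the same code, and the $\tilde g_\omega$ are further independent standard Gaussian variables. The coordinate $e$ only serves to separate replicas. The variance and the size of this system satisfy
\begin{equation}\label{size}
v_n=2Rn,\qquad\log|\Omega_n|=Rn+o(n).
\end{equation}

\begin{lemma}\label{same2}
There is a function $\lambda$, not depending on $\theta$, such that $\Lambda_{\Omega_n}(J)/v_n$ and $\Lu_{\Omega_n}(J)/v_n$ converge in probability to $\lambda(J)$ for all $k$ and $J$.
\end{lemma}

\begin{proof}
A tuple in $\Omega_n^k$ determines the partition $\rho$ of $[k]$ into equal values of $j$, and the finer partition $\pi$ into equal configurations. For $S\in\rho$, let $J^{S,\pi}$ be the matrix indexed by the classes of $\pi$ contained in $S$, obtained by summing $J$ over pairs of classes. Let $J(\pi)$ be the sum of $J_{ab}$ over the pairs $(a,b)$ in the same class of $\pi$. We show that the statement holds with
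\[
\lambda(J)\coloneqq\frac1{2R}\max_{\rho,\pi}\Big\{|\rho|R_0+VJ(\pi)+\sum_{S\in\rho}\lambda_0(J^{S,\pi})\Big\},
\]
where $\pi$ ranges over the refinements of $\rho$.

The tuples with given $\rho$ and $\pi$ contribute to $\ex^{\Lambda_{\Omega_n}(J)}$ at most
\[
n^kK_0^{|\rho|}\exp\Big(VnJ(\pi)+\sum_{S\in\rho}\Lambda_{\Theta_n}(J^{S,\pi})\Big).
\]
The upper bound follows from Lemma \ref{same}.

For the lower bound fix $\rho$ and $\pi$, and make the following choices independently. For each class of $\rho$ choose $j$ uniformly. For each class of $\pi$ choose $e$ uniformly. For each $S\in\rho$ choose the coordinates $\vartheta$ of the classes of $\pi$ in $S$ according to a maximizer for $\Lu_{\Theta_n}(J^{S,\pi})$. The resulting law on $\Omega_n^k$ has uniform marginals. With probability $1-o(1)$ the chosen values of $j$ are distinct, and so are those of $e$. Since the covariance is $O(n)$,
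\[
\Lu_{\Omega_n}(J)\ge|\rho|R_0n+VnJ(\pi)+\sum_{S\in\rho}\Lu_{\Theta_n}(J^{S,\pi})-o(n).
\]
We conclude again by Lemma \ref{same}.
\end{proof}

\subsubsection{Thermodynamic limit}

We now show that the quenched pressure does depend on $\theta$. The first estimate is a soft covering argument, as in \cite{HV}. The second is a fractional moment bound.

\begin{lemma}\label{zero}
For $\theta=0$ we have $\mathcal D_{\Omega_n}/n\to0$ in probability.
\end{lemma}

\begin{proof}
Since $\mathcal D\ge0$, it is enough to show that its average over the code is $o(n)$. This average is the mean of $\log L$ in the planted model with a random code, where
\[
L=\frac1{|\Omega_n|}\sum_\omega\ex^{X_\omega-v_n/2}.
\]
Let $j^*$ and $w^*$ be the first coordinate and the message of the planted configuration $\omega^*$. Condition on $\omega^*$, on $\tilde g_{\omega^*}$, on the labels of $w^*$, and on the Gaussian arrays that define $Y^{(j^*)}$. Denote by $W_{i,x}$ and $W'_{i,y}$ the variables of Section 3.1 built from these arrays. The remaining Gaussian variables are independent and unshifted. Because $\theta=0$, the remaining labels are independent and uniform.

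Split $L$ into four parts: the terms with $j\ne j^*$, those with $j=j^*$ and $w\ne w^*$, those with $(j,w)=(j^*,w^*)$ and $\omega\ne\omega^*$, and the term $\omega^*$. Their conditional means are at most $1$, $T_1$, $T_2$ and $T_3$ respectively, where
\[
T_1=\frac1{K_0}\prod_{i=1}^n\overline W_i\,\overline{W'_i},\qquad
T_2=\frac{\prod_{i=1}^nW_{i,x_i(w^*)}W'_{i,y_i(w^*)}}{K_0K_1K_2},\qquad
T_3=\frac{\ex^{X_{\omega^*}-v_n/2}}{|\Omega_n|}.
\]
The $2n$ arrays are the outputs of independent copies of the channel of Lemma \ref{erasure}, with independent uniform inputs $x_i(w^*)$ and $y_i(w^*)$. By the law of large numbers and Lemma \ref{erasure} we have, in $L^1$,
\[
\frac{\log T_1}n\to2h_0-R_0<0,\qquad\frac{\log T_2}n\to2h_2-R_0-2\log\kappa<0.
\]
In the planted model $X_{\omega^*}$ is Gaussian with mean and variance $v_n$. So $n^{-1}\log T_3\to0$ in $L^1$, by \eqref{size}. By Jensen's inequality, the planted mean of $\log L$ is at most that of
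\[
\log(1+T_1+T_2+T_3)\le\log4+\sum_{l=1}^3(\log T_l)_+,
\]
which is $o(n)$.
\end{proof}

\begin{lemma}\label{one}
For $\theta=1$ there is $\gamma>0$ such that, with probability tending to one,
\[
F_{\Omega_n}(1)\le\log|\Omega_n|+\frac{v_n}2-\gamma n.
\]
\end{lemma}

\begin{proof}
Write $L=(K_0K_1)^{-1}\sum_{j,c}L_{j,c}$, where $L_{j,c}$ is the average of $\ex^{X_\omega-v_n/2}$ over the configurations with first coordinate $j$ and cell $c$. Condition on the signs $\xi_i(c)$ and on the Gaussian arrays that define $Y^{(j)}$. By \eqref{code}, the conditional mean of $L_{j,c}$ is a product of $n$ independent copies of the variable $U$ in \eqref{U}.

For $0<m<1$ the function $t\mapsto t^m$ is subadditive and concave. Averaging over both the code and the Gaussian variables, we get
\[
\E[L^m]\le(K_0K_1)^{1-m}\big(\E[U^m]\big)^n\le4\,\ex^{n\varphi(m)},
\]
where $\varphi(m)\coloneqq(1-m)(R_0+\delta)+\log\E[U^m]$. We have $\varphi(1)=0$, and $\varphi'(1)=h_1-2h_0-2\delta>0$ by Lemma \ref{erasure}. Hence $\varphi(m)=-2\gamma<0$ for some $m\in(0,1)$.

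By Markov's inequality, with probability tending to one over the code, the Gaussian mean of $L^m$ is at most $\ex^{-\gamma n}$. For such a code, Jensen's inequality shows that the Gaussian mean of $\log L$ is at most $-\gamma n/m\le-\gamma n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
There are countably many symmetric matrices with rational entries, of all sizes. By a diagonal argument we can therefore choose, for each $\theta$, a deterministic sequence of codes along which the limits in Lemma \ref{same2} hold for all these matrices. We can require in addition that $\mathcal D_{\Omega_n}=o(n)$ if $\theta=0$, and that the bound of Lemma \ref{one} holds for large $n$ if $\theta=1$. By the Lipschitz bound, the limits in Lemma \ref{same2} then hold for all real symmetric matrices.

Apply Lemma \ref{homog} with the same $\ell_n$ for the two values of $\theta$. We obtain homogeneous systems $X^0_n$ and $X^1_n$ on the same balanced set $\Sigma_n$, with variance $N_n=\ell_nv_n$ and replica data $\lambda$. This is (i). By \eqref{transfer} and \eqref{size} we have $\log|\Sigma_n|=N_n/2+o(N_n)$, and
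\begin{equation}\label{conclusion}
\mathcal D^0_n=o(N_n),\qquad F^1_n(1)\le(1-\delta_*)N_n+o(N_n),\qquad\delta_*\coloneqq\frac\gamma{2R}.
\end{equation}
Statement (iv) follows from \eqref{FD} and \eqref{conclusion}.

For any system on $\Sigma_n$ and $\beta\ge1$ we have
\begin{equation}\label{elementary}
\frac{F(\beta)-\log|\Sigma_n|}\beta\le\E\max X\le\frac{F(\beta)}\beta\le F(1).
\end{equation}
Together with \eqref{conclusion} this gives (iii).

It remains to prove (ii). By \eqref{FD} and \eqref{conclusion}, $F^0_n(1)/N_n\to1$. Gaussian integration by parts gives $(F^0_n)'(\beta)\le\beta N_n$, since the mean covariance of two independent samples from the Gibbs measure is nonnegative. So the function $\log|\Sigma_n|+\beta^2N_n/2-F^0_n(\beta)$ is nonnegative and nondecreasing for $\beta\ge0$, and it is $o(N_n)$ at $\beta=1$. This proves the formula for $\beta\le1$.

The limit $(1+\beta^2)/2$ has value one and slope one at $\beta=1$. By the convexity of $F^0_n$ we deduce $\liminf_nF^0_n(\beta)/N_n\ge\beta$ for $\beta\ge1$. The matching upper bound is the last inequality in \eqref{elementary}. Letting $n\to\infty$ and then $\beta\to\infty$ in \eqref{elementary}, we obtain the limit of the maximum.
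\end{proof}

\begin{remark}
The construction rests on a gap between two thresholds for the entropy $\delta$ of the cells. The quenched pressure detects this level as soon as $\delta$ is small compared with $h_1-2h_0$. For large $M$, this difference is bounded below by a constant that does not depend on $q$. The replica data do not detect the level as soon as $\delta>\log(1+q^{-1/4})$. The second threshold does not depend on $k$ or $J$, and this is why a single pair of sequences works for all numbers of replicas.
\end{remark}

\appendix
\section{Elementary lemmas}

In this Appendix we consider a system on $\Omega$ with variance $v$.

\begin{lemma}\label{transport}
The relations \eqref{FD} hold.
\end{lemma}

\begin{proof}
Given $\omega^*$, the shifted vector has density $\ex^{X_{\omega^*}-v/2}$. So $\mathcal I$ is the planted mean of $X_{\omega^*}-v/2-\log L$, which is $v/2-\mathcal D$.

Next, $\log|\Omega|+v/2-F(1)=-\E\log L$, which is nonnegative by Jensen's inequality. As a function of $G$, $\log L$ is $\sqrt v$-Lipschitz. The Gaussian concentration inequality \cite[Theorem 5.5]{BLM} gives $\log\E\,\ex^{t(\log L-\E\log L)}\le t^2v/2$ for $t>0$. By the Gibbs variational principle,
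\[
t\,(\mathcal D-\E\log L)=\E\big[L\cdot t(\log L-\E\log L)\big]\le\mathcal D+\frac{t^2v}2.
\]
Dividing by $t$ and optimizing, we get $-\E\log L\le\mathcal D-\E\log L\le\sqrt{2v\mathcal D}$.
\end{proof}

\begin{lemma}\label{repair}
Let $\nu$ be a probability measure on $\Omega^k$ whose marginals are within total variation distance $\eta$ of the uniform measure. Then
\[
\Lu(J)\ge\Ent(\nu)+\langle J,C(\nu)\rangle-\log2-k\eta\big(k\log|\Omega|+2v|J|_1\big).
\]
\end{lemma}

\begin{proof}
Draw $\underline\omega$ from $\nu$. Modify each coordinate using an optimal coupling of its law with the uniform measure. The new tuple $\underline\omega'$ has a law $\nu'\in\Pi_k$, and $\P(\underline\omega\ne\underline\omega')\le k\eta$. Hence $|C(\nu)-C(\nu')|_\infty\le2vk\eta$. By Fano's inequality, $\Ent(\nu)\le\Ent(\nu')+\log2+k\eta\log|\Omega^k|$.
\end{proof}

\begin{lemma}\label{types}
If $\ell$ is a multiple of $|\Omega|$, large enough in terms of $k$, $|\Omega|$ and $v$, then \eqref{many} holds for all $\nu\in\Pi_k$.
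\end{lemma}

\begin{proof}
We view a $k$-tuple of words as a $k\times\ell$ array. Fill $\lfloor\ell\nu(\underline\omega)\rfloor$ columns with each $\underline\omega\in\Omega^k$. At most $|\Omega|^k$ columns remain empty, and no element of $\Omega$ occurs more than $\ell/|\Omega|$ times in a row. So we can complete every row to a balanced word. The empirical law $\nu'$ of the columns belongs to $\Pi_k$ and is within total variation distance $|\Omega|^k/\ell$ of $\nu$.

Every rearrangement of the columns gives an element of $\Sigma^k$ with covariance matrix $\ell\,C(\nu')$. The number of distinct rearrangements is at least $(\ell+1)^{-|\Omega|^k}\ex^{\ell\,\Ent(\nu')}$, see \cite[Theorem 11.1.3]{CT}. The statement follows from the uniform continuity of the entropy and the bound $|C|\le v$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BG} R.~Boccagna, D.~Gabrielli, \emph{Remarks on the interpolation method}, arXiv:2004.00714 (2020).

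\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart, \emph{Concentration Inequalities}, Oxford University Press (2013).

\bibitem{BCHIM} J.~Boursier, H.-B.~Chen, F.-H.~Ho, V.~Issa, J.-C.~Mourrat, \emph{Free energy of non-convex vector spin glasses}, arXiv:2610.18744 (2026).

\bibitem{BKL} A.~Bovier, I.~Kurkova, M.~L\"owe, \emph{Fluctuations of the free energy in the REM and the $p$-spin SK models}, Ann. Probab. \textbf{30} (2002), 605--651.

\bibitem{CG} B.~Chor, O.~Goldreich, \emph{Unbiased bits from sources of weak randomness and probabilistic communication complexity}, SIAM J. Comput. \textbf{17} (1988), 230--261.

\bibitem{CT} T.~M.~Cover, J.~A.~Thomas, \emph{Elements of Information Theory}, 2nd edition, Wiley (2006).

\bibitem{D1} B.~Derrida, \emph{Random-energy model: an exactly solvable model of disordered systems}, Phys. Rev. B \textbf{24} (1981), 2613--2626.

\bibitem{D2} B.~Derrida, \emph{A generalization of the random energy model which includes correlations between energies}, J. Physique Lett. \textbf{46} (1985), 401--407.

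\bibitem{EA} S.~F.~Edwards, P.~W.~Anderson, \emph{Theory of spin glasses}, J. Phys. F \textbf{5} (1975), 965--974.

\bibitem{F} X.~Fernique, \emph{R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes}, Lecture Notes in Math. \textbf{480}, Springer (1975), 1--96.

\bibitem{GLMWZ} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, D.~Zuckerman, \emph{Rectangles are nonnegative juntas}, SIAM J. Comput. \textbf{45} (2016), 1835--1869.

\bibitem{Gr} M.~Gromov, \emph{Metric Structures for Riemannian and Non-Riemannian Spaces}, Birkh\"auser (1999), Chapter $3\frac12$.

\bibitem{G} F.~Guerra, \emph{Broken replica symmetry bounds in the mean field spin glass model}, Comm. Math. Phys. \textbf{233} (2003), 1--12.

\bibitem{GT} F.~Guerra, F.~L.~Toninelli, \emph{The thermodynamic limit in mean field spin glass models}, Comm. Math. Phys. \textbf{230} (2002), 71--79.

\bibitem{HV} T.~S.~Han, S.~Verd\'u, \emph{Approximation theory of output statistics}, IEEE Trans. Inform. Theory \textbf{39} (1993), 752--772.

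\bibitem{vHP} J.~L.~van Hemmen, R.~G.~Palmer, \emph{The replica method and a solvable spin glass model}, J. Phys. A \textbf{12} (1979), 563--580.

\bibitem{L} J.~Liu, \emph{Simple and sharp generalization bounds via lifting}, preprint (2025).

\bibitem{MPV} M.~M\'ezard, G.~Parisi, M.~A.~Virasoro, \emph{Spin Glass Theory and Beyond}, World Scientific (1987).

\bibitem{SK} D.~Sherrington, S.~Kirkpatrick, \emph{Solvable model of a spin-glass}, Phys. Rev. Lett. \textbf{35} (1975), 1792--1796.

\bibitem{T} M.~Talagrand, \emph{The Parisi formula}, Ann. of Math. \textbf{163} (2006), 221--263.

\bibitem{Ta} T.~Tanaka, \emph{Moment problem in replica method}, Interdiscip. Inform. Sci. \textbf{13} (2007), 17--23.

\bibitem{VZ} J.~J.~M.~Verbaarschot, M.~R.~Zirnbauer, \emph{Critique of the replica trick}, J. Phys. A \textbf{18} (1985), 1093--1109.

\end{thebibliography}

\end{document}
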